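# On the Sufficiency of Data Ordering for Learning Any Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum learning, *i.e.* choosing the order in which a model sees its data, provably helps gradient descent on a few structured targets such as parities. We ask which targets it can help with, and show that the answer is all efficiently computable ones. Take a deep fully connected ReLU network with independent Gaussian weights, a polynomial-size i.i.d. sample of Gaussian inputs, and correct labels given by a Boolean circuit on their signs. We prove that some permutation of the sample makes one pass of plain SGD learn the circuit. The step size is constant, all layers are trained, and every example is used exactly once. Other permutations make the network compute any other small circuit. The proof forges a training log. Its main step is that a combination of 80 per-example gradients can change four weights of a deep network and leave all other parameters fixed.

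## 1 Introduction

Neural networks can represent every efficiently computable function, but under standard assumptions no efficient algorithm learns all such functions from i.i.d. examples [10]. Bengio et al. [4] proposed that a teacher can ease the optimization by arranging the examples. How far this can go has remained open: does every function have a curriculum from which ordinary SGD learns it?

Earlier results are of two kinds. Those about ordinary networks cover special targets, mainly parities and juntas [1, 6, 7]. Those that cover all circuits use a network or initialization built to simulate another algorithm [2, 17]. Medvedev et al. [17] ask whether well-chosen data can give universality without such a construction.

We settle the question for data order. For every circuit, one pass of SGD over a suitably permuted i.i.d. sample makes a randomly initialized, fully connected ReLU network compute that circuit on all but an $\varepsilon$ fraction of inputs (Theorem 1). The network and the sample have polynomial size.

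The idea comes from machine unlearning. Thudi et al. [21] showed that a training log can be *forged*: one fixes the checkpoints first, and then finds data that reproduce each update. They used this to undermine proofs of unlearning. We apply it to a log that no training run produced. We write down checkpoints that lead from the random initialization to the circuit, and forge them from the given sample.

## 2 Background

### 2.1 Deep Networks and SGD

The network has $L$ hidden layers of width $m$. With $\sigma(t)=\max(t,0)$ and $h_0=x\in\mathbb R^d$,
$$z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad f_\theta(x)=a\cdot h_L .$$
For a single neuron $j$ we write $w_j,b_j,z_j,h_j$, and call $\mathbf 1[z_j>0]$ its *gate*.

All parameters $\theta$ start as independent centered Gaussians. Hidden weights have variance $2/\text{fan-in}$ [11], biases have variance $1/L$, and output weights have variance $1/m^2$, as in [22].

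Training is SGD on the hinge loss with batch size one and constant step size $\eta$. On an example $(x,y)$ with $y=\pm1$, it adds $\eta y\nabla_\theta f_\theta(x)$ to $\theta$ if $yf_\theta(x)<1$, and otherwise does nothing.

### 2.2 Curricula and Teaching

Cornacchia and Mossel [7] and Abbe et al. [1] proved that curricula help two-layer networks learn parities. Cornacchia et al. [6] learn juntas from temporally correlated examples. In machine teaching, Liu et al. [13] choose examples while watching the weights of a linear model. Ma et al. [14] and Barak-Pelleg and Berend [3] select subsets of an i.i.d. sample for low-dimensional estimators.

The closest work is that of Medvedev et al. [17]. They encode any circuit in a training distribution and decode it by SGD on a specially constructed network, following [2]. We compare the two settings in §7.

### 2.3 Forging and Data Ordering Attacks

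Shumailov et al. [20] showed experimentally that reordering clean data can implant backdoors, by choosing batches whose gradients imitate poisoned ones. Thudi et al. [21] formalized this substitution as forging. Their existence proof for minibatch SGD relies on large batches having nearly the mean gradient. We need updates unrelated to the mean gradient.

Several other ingredients have precedents. Differencing across the kinks of ReLU neurons is used in model extraction [5, 19]. Products of weights along paths underlie the conservation laws of [15]. Our four-weight move is the contingency-table move of [8], applied to squared weights. Computing through low-rank changes to a random network appears in [16].

### 2.4 Standard Tools

Besides the inequalities of Hoeffding, Bernstein and Doob, we use three results.

- **Poincaré–Miranda theorem** [12]. A continuous $G:[-R,R]^4\to\mathbb R^4$ has a zero if each $G_c$ is positive on one of the two faces orthogonal to the $c$th axis and negative on the other.
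- **Area formula** [9]. For Lipschitz $G:\mathbb R^4\to\mathbb R^4$ and measurable $E$, $\operatorname{vol}G(E)\le\int_E|\det DG|$.
- **Poincaré inequality** [18]. For $F:\{\pm1\}^d\to\{\pm1\}$ and a uniform input, the probabilities that flipping bit $c$ changes $F$ sum over $c$ to at least $\operatorname{Var}F$.

## 3 Revisiting Curriculum Learning

### 3.1 What May a Teacher Do?

**Teaching scenario.** The teacher sees the initialization and $N$ i.i.d. examples with $x\sim\mathcal N(0,I_d)$. It chooses only a permutation of the examples.

**Labels.** We allow two kinds of labels.

- They are *$\varepsilon$-clean* if $y=F(\operatorname{sign}x)$ for a Boolean function $F$ that takes each value with probability at least $\varepsilon$. If $F$ is more biased than this, a constant predictor already has error below $\varepsilon$.
- They are *$\varepsilon$-noisy* if $\Pr(y\mid x)\ge\varepsilon$ for every $x$ and both labels.

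**Targets.** A *circuit of size $s$* is a function $H:\mathbb R^d\to\{\pm1\}$ that applies at most $s$ AND, OR and NOT operations, of fan-in at most two, to at most $s$ halfspaces $\operatorname{sign}(\alpha\cdot x-\alpha_0)$ with $\|\alpha\|_2=1$.

### 3.2 A Strawman: Forging a Straight Line

One might build a network for $H$ by hand and forge the straight line to its weights. This meets three obstacles. First, gradients do not span all directions, since ReLU networks obey conservation laws [15], and the directions they do span may be badly conditioned at large depth. Second, a clean example supplies its gradient with only one sign. Third, the examples that the teacher does not want must still be trained on.

We handle the first obstacle by using only moves that can be forged exactly. For the second, we forge from examples next to the decision boundary, where both labels occur. For the third, we present each unwanted example at a moment when its loss is zero.

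## 4 Introducing Exchanges

Throughout, $m$ is large, $d,L\le m$, and $\rho=m^{-C_1}$ for a large absolute constant $C_1$. The exponent in $\operatorname{poly}(m)$ never depends on $C_1$.

### 4.1 Defining Exchanges and Regular Points

**Defining an exchange.** A *quadruple* $Q=(i,i';j,j')$ consists of two neurons $i,i'$ of a hidden layer and two neurons $j,j'$ of the next. An *exchange of amount $\tau$* adds $\tau$ to $w_{ji}^2$ and $w_{j'i'}^2$, subtracts $\tau$ from $w_{ji'}^2$ and $w_{j'i}^2$, and keeps all signs. It is the time-$\tau$ flow of the vector field
$$M_Q(\theta)=\tfrac12\nabla_\theta\log\left|\frac{w_{ji}\,w_{j'i'}}{w_{ji'}\,w_{j'i}}\right| .$$
We only use exchanges during which the four weights have absolute value between $1/(2\sqrt m)$ and $3/\sqrt m$.

**Defining a regular point.** An input $x$ is *regular* for $(\theta,Q)$ if:

1. the four preactivations of $Q$ satisfy $0<|z|<\rho^3$, and all others satisfy $|z|>\rho$;
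2. the Jacobian of those four with respect to $x_1,\dots,x_4$ has $|\det|>\rho$;
3. $\beta_q:=\partial f/\partial h_q$ satisfies $|\beta_q|>\rho$ for $q=j,j'$;
4. all parameters, inputs, activations, and entries of the Jacobians $\partial z_{\ell'}/\partial h_\ell$ for $0\le\ell<\ell'$ are less than $m$ in absolute value.

The regular points form an open set.

### 4.2 Exchanges Are Forgeable

**Lemma 1 (Exact forging).** *Let $x$ be regular for $(\theta,Q)$. There are 80 points $x^{(\nu)}$ within distance $\rho$ of $x$, differing from it only in the first four coordinates, with the following property. For every $\theta'$ within $\rho^4$ of the path of an exchange on $Q$ that starts at $\theta$, there are coefficients $|c_\nu|\le\rho^{-10}$ such that*
$$\sum_\nu c_\nu\nabla_\theta f_{\theta'}(x^{(\nu)})=M_Q(\theta').$$
*Within distance $\rho^4$ of each $x^{(\nu)}$, the gradient $\nabla_\theta f_{\theta'}$ is $\operatorname{poly}(m)$-bounded and $\operatorname{poly}(m)$-Lipschitz, and $|f_{\theta'}-f_\theta(x)|\le1/4$.*

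*Proof.* Freeze the gates outside $Q$ at their values at $(\theta,x)$, and set the gates of $Q$ to a pattern $g\in\{0,1\}^4$. The resulting network $f^g$ is affine in the input.

By condition 4, all products of its consecutive layer matrices have norm at most some $K=\operatorname{poly}(m)$ along the exchange, because only two layers are affected. A further parameter change of size $\rho^4$ alters these products by at most $K((1+K\rho^4)^L-1)\le\operatorname{poly}(m)\rho^4$. So near $x$, the preactivations, output and gradients of $f^g$ are $\operatorname{poly}(m)$-bounded and $\operatorname{poly}(m)$-Lipschitz in the input and in this change.

*Every pattern occurs.* For $q\in\{j,j'\}$, let $\hat z_q$ be $z_q$ without the contributions of $i$ and $i'$. The affine map $(z_i,z_{i'},\hat z_j,\hat z_{j'})$ depends neither on $g$ nor on the four exchanged weights. It is $O(\rho^3)$ at $x$ and has the determinant in condition 2. Hence moving $x_1,\dots,x_4$ by at most $\operatorname{poly}(m)\rho^2$ reaches a point $x^g$ where it equals $\rho^3(\pm1,\pm1,\pm3,\pm3)$, with signs prescribed by $g$.

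At $x^g$, throughout the exchange, the preactivations of $Q$ in $f^g$ have the prescribed signs and magnitude at least $\rho^3$. All others have moved by at most $\operatorname{poly}(m)\rho^2<\rho/2$. By induction over the layers, the true gates equal the frozen ones. This persists under changes of size $O(\rho^4)$ to the input and the parameters.

Our 80 points are $x^g$ and $x^g+\rho^4e_c$, for $c\le4$ and all 16 patterns. Put $x^\circ=x^{(1,1,1,1)}$. Since $\nabla_\theta f^g$ is affine in the input, its value at $x^\circ$ is a combination of the true gradients at the five points of pattern $g$, with coefficients at most $\rho^{-4}$.

*Cancellation.* The output $f^g(x^\circ)$ is multilinear in $g$. For $p\in\{i,i'\}$ and $q\in\{j,j'\}$, the coefficient of $g_pg_q$ is
$$T_{qp}=\beta_q\,w_{qp}\,z_p(x^\circ).$$
It is a signed sum of four of the $f^g(x^\circ)$, and $|T_{qp}|\ge\rho^5$ at $\theta'$. As functions of the parameters,
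$$\frac{T_{ji}\,T_{j'i'}}{T_{ji'}\,T_{j'i}}=\frac{w_{ji}\,w_{j'i'}}{w_{ji'}\,w_{j'i}} .$$
Taking logarithmic gradients gives $2M_Q=\sum_{q,p}\pm\nabla_\theta T_{qp}/T_{qp}$, which has the required form. ∎

## 5 Methods for Writing a Circuit

We now build a log of exchanges that ends at a network for $H$, and show that each exchange has many regular points. Assume $d\ge7$ and $L\ge2s+6$.

**Conventions.** Let $k=m^{1/C_0}$. We assume that $k$ is large and exceeds $d$, $L$, $1/\varepsilon$ and $\log N$. The notation $O^*(\cdot)$ hides a fixed power of $k$ whose exponent does not depend on $C_0$. A quantity is *tiny* if it is $O^*(m^{-1/2})$. We choose $C_0$ last, so tiny quantities are smaller than all the fixed powers of $1/k$ used below.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(k^4)}$. We may intersect $e^{O(k^3)}$ such events.

Let $\mathcal B=[-k,k]^d$. W.o.p. all parameters are at most $k^2$, so preactivations are $e^{O(k\log k)}$-Lipschitz. By an $e^{-k^2}$-net, bounds on activations that hold w.o.p. at each point of $\mathcal B$ then hold on all of $\mathcal B$.

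For a vector $v$, put $|v|=\|v\|_2/\sqrt{\dim v}$. Suppose $v,v'$ are independent of the initial parameters $(W,b)$ of a layer, and let $D$ be the diagonal matrix of gates of $Wv'+b$. Gaussian symmetry and Bernstein's inequality give, w.o.p.,
$$\|Wv\|_\infty\le2k^2|v|,\tag{1}$$
$$|DWv|=(1\pm k^{-2})|v|,\tag{2}$$
$$|\sigma(Wv+b)|\le(1+k^{-2})\big(|v|+L^{-1/2}\big).\tag{3}$$
Equation (2) also holds after zeroing a fixed set of at most $m/k^3$ coordinates. By (3), the initial network has $|h_\ell|\le2k$ on $\mathcal B$.

### 5.1 Neurons That Cross a Cube

For clean labels, $\operatorname{Var}F\ge2\varepsilon$. So flipping some bit changes $F$ with probability at least $2/k^2$, and this stays true for some fixing of five other bits. Permuting and negating coordinates preserves our setting. We may thus assume that the bit is the sixth and that the first five are fixed to $+1$.

Call $u=(x_7,\dots,x_d)$ the *tail* of $x$. We obtain a set $A\subseteq[-k,k]^{d-6}$ of Gaussian measure at least $k^{-2}$ with this property:

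**(B)** For each $u\in A$ and each label $y$, there is a side of the hyperplane $x_6=0$ on which $\Pr(y\mid x)\ge\varepsilon$ for all $x$ with tail $u$ and $x_1,\dots,x_5>0$.

For noisy labels, (B) holds with $A=[-k,k]^{d-6}$.

Let $\mu$ be the Gaussian law conditioned on $A$. The *cube of $u$* is
$$(1,1,1,1,1,0,u)+[-R,R]^6\times\{0\}.$$
A neuron *crosses* this cube in direction $c$ if its initial preactivation is at least $2r$ on one of the two faces orthogonal to $e_c$, and at most $-2r$ on the other. Here $r=\lambda R$, and Lemma 2 fixes $\lambda$ and $R$.

Draw an *anchor* $u_0\sim\mu$ independently of the network, and let $x^0$ be the center of its cube. A neuron has *type* $c\le4$ if, at initialization and at $x^0$,
$$|z|\le\lambda R,\qquad 9\lambda\le|\partial_cz|\le10\lambda,\qquad|\partial_{c'}z|\le\lambda\ \text{ for the other }c'\le6 .$$

**Lemma 2 (Types).** *There are fixed negative powers $\lambda,R,p_0$ of $k$ such that the following holds w.o.p. Given the anchor and the earlier layers, each neuron has each type with probability at least $p_0$. Every neuron of type $c$ crosses the anchor's cube in direction $c$.*

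*Proof.* By (2) and polarization, the six vectors $\sqrt d\,\partial_ch_\ell(x^0)$ have Gram matrix $I+O(1/k)$ in the norm $|\cdot|$. For a neuron of the next layer, $(z,\partial_1z,\dots,\partial_6z)$ is therefore a centered Gaussian whose covariance has trace $O(k^2)$. Its determinant is $\Omega(d^{-6}/L)$, because the bias is independent.

So for a suitable power $\lambda$, its density is at least a fixed power of $1/k$ on $[-10\lambda,10\lambda]^7$. Taking $R=\lambda^2k^{-15}$ gives the first claim.

Fix a displacement $\xi$ within the cube, and let
$$E_\ell=h_\ell(x^0+\xi)-h_\ell(x^0)-\textstyle\sum_c\xi_c\,\partial_ch_\ell(x^0).$$
We show by induction that $|E_\ell|\le k^5R^{3/2}$. Given this, $h_\ell$ moves by at most $6R$ in $|\cdot|$. By (1), each preactivation of the next layer moves by at most $12k^2R$. The bias has density at most $\sqrt L$, so w.o.p. at most a $k^3R$ fraction of these neurons are close enough to zero to switch gates. By (2),
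$$|E_{\ell+1}|\le(1+k^{-2})|E_\ell|+12k^2R\sqrt{k^3R}.$$
Summing over at most $k$ layers closes the induction.

By (1), each preactivation is within $2k^7R^{3/2}\le\lambda R/2$ of its linearization. For a neuron of type $c$, the linearization has opposite signs on the two faces, and magnitude at least $(9-1-5)\lambda R$ there. A net over $\xi$ finishes the proof. ∎

### 5.2 A Virtual Network

We first describe a small network, with linear and ReLU *units*, that the real one will imitate.

Clip the offsets $\alpha_0$ to $[-k,k]$, which changes $H$ on a set of measure at most $se^{-k^2/2}$. Push the negations to the inputs. This leaves at most $2s$ AND and OR operations on at most $2s$ literals $\pm(\alpha\cdot x-\alpha_0)$. Replace AND by $\min$ and OR by $\max$. The resulting *root* value equals one of the literals, and its sign is $H(x)$.

A *program* is an affine map $P(x)$ with one coordinate for each literal and two extra coordinates $P_+,P_-$. The virtual layers are as follows.

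- Layer 1 holds $(x,1)$.
- Layer 2 holds $\gamma P(x)$ in linear units, for a small $\gamma$ chosen below.
- Layer 3 divides by $\gamma$, again in linear units. Its values are the first *wires*.
- Each of the layers $4,\dots,L-1$ copies the wires into linear units. It may also create one wire with one ReLU unit, using $\max(t,t')=t'+\sigma(t-t')$ or $\min(t,t')=t-\sigma(t-t')$.
- Layer $L$ has one linear unit. It holds a constant $\Gamma$ times
$$Y(P)=\text{root}+\max(P_+,0)-\max(P_-,0).$$

Each layer has at most $3k$ units. The map from the wires of one layer to those of the next is 1-Lipschitz in $\ell_\infty$.

We use five programs. The *final program* has coordinates $\pm k^9(\alpha\cdot x-\alpha_0)$ for the literals, and $P_\pm=0$. For $y,\varsigma\in\{\pm1\}$, the *parking program* $(y,\varsigma)$ has
$$P_y(x)=\frac{4k^{12}}R\Big(\frac R2+\varsigma(x_5-1)\Big)$$
and all other coordinates zero. Let $Z=4(k^6+\max\|P(x)\|_\infty)$, with the maximum over these programs and $x\in\mathcal B$.

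### 5.3 The Log

**Defining blocks.** For each unit of virtual layer $\ell$, set aside $n$ pairs of disjoint *bins* in hidden layer $\ell$. Each bin has $B=\lceil k^4/p_0\rceil$ neurons. We take $n=\lfloor m/k^{C_2}\rfloor$, with $C_2$ so large that the binned fraction $\phi$ of each layer satisfies $\sqrt\phi\le k^{-6}/Z$.

From the first bin of a pair, take the first neuron of type 1 (for odd $\ell$) or type 2 (for even $\ell$), and call it *main*. From the second bin, take the first neuron of type 3 or 4 respectively, and call it the *partner*. If a bin has no such neuron, take its first neuron; w.o.p. this never happens. The $n$ main neurons of a unit form its *block*.

Each main neuron gets an independent uniform sign $\omega_j$. In layer $L$ we use $\omega_j=\operatorname{sign}a_j$.

Negating all rows $(w_j,b_j)$ in a bin does not change which neuron is taken. Hence:

**(S)** Given the anchor and the earlier layers, the initial rows of a layer's main neurons are i.i.d., symmetric, and independent of the signs. Their density is at most $B$ times the Gaussian density.

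**Defining readouts.** For $\ell\ge2$, the *readout* of a unit is $\frac2n\sum_j\omega_jh_j$, summed over its block. In layer 1, let $\Sigma$ be the second moment matrix of a main row $\tilde w=(w,b)$. The readout of the $c$th unit is $\frac2n\sum_j(\Sigma^{-1}\tilde w_j)_c\,h_j$. By (S), every unit projection of $\tilde w$ has density at most $B\sqrt k$, so $\|\Sigma^{-1}\|=O(B^2k)$.

Each virtual unit receives a linear combination of the previous layer's units. Its *signal* $t=U\cdot h_{\ell-1}$ is the same combination of their readouts. For $j$ in its block, we want to add $\Delta_j=\psi_jU$ to $w_j$, where
$$\psi_j=\omega_j\ \text{ for a linear unit},\qquad\psi_j=\mathbf 1[\omega_j=1]\ \text{ for a ReLU unit}.$$
We set $\Gamma=2k^{-12}/(n\,\mathbb E|a_1|)=O^*(1)$. W.o.p. all entries $\Delta_{ji}$ are $O^*(1/m)$.

**Defining the log.** To *write* $W_\ell$, go through the main neurons $j$ of layer $\ell$ in bin order. For each, go through the main neurons $i$ of layer $\ell-1$. Let $j',i'$ be the partners.

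Suppose the four initial weights of $(i,i';j,j')$ have absolute value in $[1/\sqrt m,2/\sqrt m]$. For a fixed quadruple this has a constant probability $\pi_0$. We then perform the exchange that changes $w_{ji}$ by $\Delta_{ji}/\pi_0$. Otherwise the exchange is *void* and does nothing. We also void it if $|\Delta_{ji}|>m^{-3/4}$, which w.o.p. never occurs.

The log has three phases:

1. Write $W_L,W_{L-1},\dots,W_3$, in this order.
2. For each parking program, write $W_2$, then erase it by reversing the exchanges.
3. Write $W_2$ for the final program.

There are at most $m^3$ exchanges, counting void ones. The *checkpoints* are the parameter vectors before and after each exchange. The *current layer* is the one whose matrix is being written or erased.

At any checkpoint, all layers below the current one have their initial weights. Also, the parameters of layer $\ell$ are independent of the initial parameters of the hidden layers above it.

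### 5.4 What the Checkpoints Compute

**Lemma 3 (Side effects).** *Fix a checkpoint, a layer, and a vector $v$ determined by the anchor and the earlier layers. W.o.p., for each main neuron $j$, the value $w_j\cdot v$ has changed by $\sum_i\Delta_{ji}v_i$, summed over the entries written so far, up to an error of $\text{tiny}\cdot|v|$. For each partner it has changed by $\text{tiny}\cdot|v|$.*

*Proof.* Fix any candidates $j,j'$ from a pair of bins, and apply the writing rule to their unconditioned Gaussian rows. Different $i$ involve disjoint weights, so the changes are independent. Each change is $O(|\Delta_{ji}|)$.

The change of $w_{ji}$ has mean $\Delta_{ji}$. The change of each of the other three weights is an odd function of that weight, so it has mean zero. Hoeffding's inequality gives a deviation of $O^*(\|v\|_2/m)$. A union bound over the candidates finishes the proof. ∎

**Lemma 4 (Simulation).** *For a suitable fixed negative power $\gamma$ of $k$, the following holds w.o.p. at all checkpoints and all $x\in\mathcal B$.*

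*(a) Each preactivation of the current layer is within $r$ of its initial value.*

*(b) All activations are $O^*(1)$, and $|f(x)-k^{-12}Y(\Theta P(x))|\le k^{-6}$.*

*Here $\Theta$ is diagonal. Its entries are the fractions of completely written rows in the blocks of layer 2, so $\Theta=0$ in the first phase.*

*Proof.* Fix $x$ and a checkpoint. By (S), each average over a block below is w.o.p. within a tiny error of its conditional mean.

*Layer 1.* By symmetry, $\mathbb E[2\tilde w\,\sigma(\tilde w\cdot(x,1))]=\Sigma\,(x,1)$. So the readouts equal $(x,1)$ up to tiny errors.

*The current layer.* If it is layer 2, each row has at most $2(d+1)n$ changed entries, each of size $\gamma k^{O(1)}/n$. The exponent here depends on neither $n$ nor $\gamma$. So preactivations move by $\gamma k^{O(1)}$, and we choose $\gamma$ to make this at most $r/2$.

If it is a layer $\ell\ge3$, the activations of layer $\ell-1$ are independent of that layer's signs. Every partial sum of a readout is then tiny. By Lemma 3, the preactivations of layer $\ell$ move by a tiny amount. This proves (a). In this case the readouts of layers $2,\dots,\ell$ are all tiny, in agreement with the virtual network at $\Theta=0$.

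*Written layers.* We show by induction that, for $\ell<L$, we have $|h_\ell|\le2k$ and the wires computed from the readouts are within $2\ell k^4$ of the virtual wires. These bounds imply that the signals in layers below $L$ are at most $Z$.

Let $\zeta_j$ be the initial row of neuron $j$ applied to the present $(h_{\ell-1},1)$. By Lemma 3, a main neuron has $z_j=\zeta_j+\psi_jt+\text{tiny}$. For a linear unit, the symmetry of $\zeta$ gives
$$\mathbb E[2\omega\,\sigma(\zeta+\omega t)]=\mathbb E[\sigma(\zeta+t)-\sigma(-\zeta-t)]=t.\tag{4}$$
For a ReLU unit the mean is $\mathbb E[\sigma(\zeta+t)-\sigma(\zeta)]$, which is within $2\mathbb E|\zeta|\le k^4$ of $\sigma(t)$.

In layer 2, unwritten rows contribute mean zero, and a partly written row contributes a tiny amount. This gives the factor $\Theta$. The errors in layers 1 to 3 are tiny, even after division by $\gamma$. Each later layer is 1-Lipschitz on the wires and adds an error of at most $2k^4$. Finally $|h_\ell|\le|\sigma(\zeta)|+\sqrt\phi\,(Z+1)$, so (3) keeps $|h_\ell|\le2k$. The signal in layer $L$ is $O^*(1)$, and with (1) so are all activations.

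*The output.* If layer $L$ is the current layer, then $f$ is tiny and $Y(0)=0$. Otherwise, the neurons outside its block contribute a tiny amount, since their output weights are independent of their activations. By (4), the block contributes
$$\textstyle\sum_j|a_j|\,\omega_j\,\sigma(\zeta_j+\omega_jt)+\text{tiny}=\tfrac12n\,\mathbb E|a_1|\,t+\text{tiny}.$$
Here $t=\Gamma(Y\pm6k^5)$, and the choice of $\Gamma$ gives (b). ∎

### 5.5 Derivatives at the Checkpoints

Multiplying operator norms would give bounds exponential in the depth. The next lemma avoids this.

**Lemma 5 (Derivatives and stability).** *Fix $x\in\mathcal B$ and a checkpoint.*

*(a) For any fixed distinct neurons and thresholds $t_j$, $\Pr(|z_j|\le t_j\text{ for all }j)\le\prod_j(mt_j)$.*

*(b) W.o.p., $\partial z_j/\partial h_i$ is tiny for all hidden neurons $i$ below $j$, and $\partial z_j/\partial x_c=O^*(1)$. Also $\|\partial h_L/\partial h_i\|_\infty\ge1/(2\sqrt m)$ for every hidden neuron $i$.*

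*(c) W.o.p., no parameter change of norm at most $\rho^4$ changes $f(x)$ by more than $\rho$.*

*Proof.* (a) Condition on the anchor, the signs, $a$, the earlier layers and the initial $W_\ell$. Then $z_j-b_j$ takes one of at most $B+1$ values, according to whether $j$ is taken and with which neuron it is paired. So $|z_j|\le t_j$ confines $b_j$ to a fixed set of probability at most $(B+1)\sqrt L\,t_j\le mt_j$. The biases are independent, and we apply this bound layer by layer from the top.

(b) Propagate a tangent vector $\dot h$ forward from a standard basis vector. It is always independent of the next layer's initial parameters. The unbinned rows never change, so (2) gives $|\dot h_\ell|\ge(1-k^{-2})|\dot h_{\ell-1}|$. This proves the lower bound.

Weights change by $O^*(1/m)$, so (1) gives $\|\dot z_\ell\|_\infty=O^*(|\dot h_{\ell-1}|)$ in every layer. It thus suffices to show that $|\dot h|$ grows by a factor $O^*(1)$ in total. We use this crude bound for layers $1,2,3,L$ and the current layer, and (2) for unwritten layers.

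Consider a written layer among $4,\dots,L-1$. By (1) and Lemma 3, a readout has tangent $\kappa\dot t+O(k^2|\dot h_{\ell-1}|)$, where
$$\kappa=\tfrac2n\textstyle\sum_j\omega_j\psi_j\mathbf 1[z_j>0].$$
For a ReLU unit, $0\le\kappa\le1+\text{tiny}$. For a linear unit, $\kappa=1\pm\text{tiny}$, because $\zeta_j+\omega_jt$ is symmetric and has density $O^*(1)$. Up to these errors, the tangent of a new wire is a convex combination of the tangents of its two arguments.

Let $J_\ell$ be the largest absolute tangent of a wire. Then
$$J_\ell\le(1+k^{-2})J_{\ell-1}+O(k^2)|\dot h_{\ell-1}|,$$
$$|\dot h_\ell|\le(1+k^{-2})|\dot h_{\ell-1}|+k^{-6}\big(3k^2|\dot h_{\ell-1}|+2J_{\ell-1}\big).$$
The second line treats unbinned and binned rows separately. So $J_\ell+k^4|\dot h_\ell|$ grows by a factor $1+O(k^{-2})$ per layer. It is $O^*(|\dot h|)$ on entering the written layers. A basis vector in a hidden layer has $|\dot h|=m^{-1/2}$, and (b) follows.

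(c) By (a) and a union bound, w.o.p. at most $k^4$ neurons have $|z|\le\rho$. Suppose all preactivations below layer $\ell$ change by at most $\rho^2$. Then only those $k^4$ neurons can switch gates, and each departs from its linearization by at most $\rho^2$.

Propagate these departures and the direct effects of the parameter change through the original Jacobians. By (b), a preactivation of layer $\ell$ changes by at most
$$\operatorname{poly}(m)\rho^4+k^4\cdot\text{tiny}\cdot\rho^2\le\rho^2 .$$
By induction, the output changes by at most $\operatorname{poly}(m)\rho^2\le\rho$. ∎

### 5.6 Regular Points Are Common

For each exchange, the *slice of $u$* is the four-dimensional part of the cube of $u$ with $x_6=0$ and $x_5=1-\varsigma R$. Here $\varsigma$ is that of the parking program being written or erased, and $\varsigma=1$ otherwise.

A parking program has $P_y<0$ on its slices, so $Y=0$ there. The final program has $|Y|\le k^{11}$ on $\mathcal B$. By Lemma 4, w.o.p.,
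$$|f|\le1/4\quad\text{on all slices, at the start of every exchange.}\tag{5}$$

**Lemma 6 (Abundance).** *With probability at least $1-3/m$, the following holds for every exchange. The set of $u\in A$ whose slice contains a regular point, for that exchange's quadruple and starting checkpoint, has Gaussian measure at least $\rho^{13}$.*

*Proof.* For any quadruple $Q$, let $A_Q$ be the set of $u\in A$ whose cube is crossed by the four neurons, in the four directions prescribed by their roles and layers. These sets do not depend on the anchor. So the probability that $u_0$ lies in some $A_Q$ with $\mu(A_Q)<m^{-6}$ is at most $Lm^4\cdot m^{-6}\le1/m$. By Lemma 2, $u_0\in A_Q$ for every quadruple in the log. We may therefore assume that $\mu(A_Q)\ge m^{-6}$ for all of them.

Fix an exchange. Let $G_u(\xi)$ be the four preactivations at its starting checkpoint, as a function of the position $\xi\in[-R,R]^4$ in the slice of $u$. For $u\in A_Q$, Lemma 4(a) shows that they still have opposite signs on opposite faces, with margin $r>\rho^3$.

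By the Poincaré–Miranda theorem, the image of $G_u$ contains $(-\rho^3,\rho^3)^4$. By the area formula,
$$\int\!\!\int\mathbf 1\big[\|G_u\|_\infty<\rho^3\big]\,|\det DG_u|\,d\xi\,d\mu(u)\ \ge\ 16\,m^{-6}\rho^{12}.\tag{6}$$

We bound the expected contribution of irregular points to (6), on the event that all parameters are at most $k^2$. Fix $(u,\xi)$. Almost surely no preactivation is zero there. If Lemma 4 or Lemma 5(b) fails, the contribution is at most $e^{-\Omega(k^4)}e^{O(k\log k)}$. Otherwise condition 4 holds and $|\det DG_u|\le m$. We bound the other failures with Lemma 5(a), using a union bound over the at most $m^4$ possible quadruples.

- **Condition 1.** The indicator equals one and some further neuron has $|z|\le\rho$ with probability at most $\operatorname{poly}(m)\rho^{13}$.
- **Condition 2.** The indicator equals one with probability at most $m^8\rho^{12}$, and where this condition fails the integrand is at most $\rho$.
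- **Condition 3.** The magnitudes $|a_j|$ are independent of the hidden layers and of the signs of $a$, and have density at most $m$. By the lower bound in Lemma 5(b), $|\beta_q|\le\rho$ has conditional probability at most $m^2\rho$.

The expected contribution is thus at most $\operatorname{poly}(m)\rho^{13}$. By Markov's inequality and a union bound, with probability at least $1-1/m$ it is below $m^{-6}\rho^{12}$ for all $m^3$ exchanges.

At regular points the integrand is at most $\operatorname{poly}(m)$. So by (6), the tails that have a regular point have $\mu$-measure at least $\rho^{12}/\operatorname{poly}(m)$. Since $A$ has measure at least $k^{-2}$, the lemma follows. ∎

## 6 An Instantiation of the Curriculum

The log does not depend on the sample. Fix an initialization and a log for which Lemmas 4 and 6 hold. We first follow the log by accepting or rejecting examples as they arrive, and then put the rejected examples back.

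### 6.1 Following the Log

**Lemma 7 (Filtering).** *Suppose $\eta\le\rho^{200}$ and $N\ge m^3\rho^{-150}/\eta$. There is a randomized rule for accepting examples such that, with probability at least $1-1/m$, SGD on the accepted examples passes within $\rho^4$ of every checkpoint, and ends within $\rho^4$ of the last.*

*Proof.* Fix a non-void exchange of amount $\tau$, and parameters $\theta$ within $\rho^4$ of its path. Let $A'$ be the set of tails from Lemma 6, and let $\alpha'\ge\rho^{13}$ be its Gaussian measure.

For $u\in A'$, take the first regular point in a fixed enumeration of the rational positions $\xi$. Lemma 1 gives points $x^{(\nu)}$ and coefficients $c_\nu$ that represent $\operatorname{sign}(\tau)M_Q(\theta)$.

Let $K_\nu$ be a box of side $\rho^{20}$ in the first six coordinates, with a corner at $x^{(\nu)}$. By (B), we can place it where the label $\operatorname{sign}c_\nu$ has conditional probability at least $\varepsilon$. Write $\bar x=(x_1,\dots,x_6)$ and let $\varphi$ be its Gaussian density. Accept $(x,y)$ with probability
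$$p_\theta(x,y)=\rho^{150}\,\frac{\mathbf 1[u\in A']}{\alpha'}\sum_\nu|c_\nu|\,\frac{\mathbf 1[\bar x\in K_\nu]}{\rho^{120}\varphi(\bar x)}\,\frac{\mathbf 1[y=\operatorname{sign}c_\nu]}{\Pr(y\mid x)} .$$
This is at most 1, since $\varphi$ is bounded below by a constant on the boxes.

By (5) and Lemma 1, accepted examples have $|f_\theta|\le1/2$, so the hinge loss is active on them. The expected update per arriving example is therefore
$$\eta\rho^{150}\big(\operatorname{sign}(\tau)M_Q(\theta)+e\big),\qquad\|e\|\le\operatorname{poly}(m)\rho^{10}.\tag{7}$$
Every update has norm at most $\eta\operatorname{poly}(m)$. We spend $\lfloor|\tau|/(\eta\rho^{150})\rfloor$ arriving examples on this exchange. Over the whole log this uses at most $N_0=m^3\rho^{-150}/\eta$ examples, and we reject the rest.

It remains to bound the accumulated error. Change coordinates by squaring every weight that occurs in a non-void exchange. Near the log, with the signs of these weights fixed, this distorts distances by a factor of at most $m$. In the new coordinates each $M_Q$ is a constant vector, so errors add up and are never amplified.

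Stop the process when it first moves more than $\rho^4$ from its scheduled position. Up to that time, its deviation in the new coordinates has four parts:

- the bias in (7), which totals at most $\operatorname{poly}(m)\rho^{10}$;
- the second-order terms from squaring, at most $N_0\eta^2\operatorname{poly}(m)\le\rho^{49}$;
- the rounding of the durations, at most $2m^3\eta\rho^{150}$;
- a martingale with second moment at most $N_0\eta^2\operatorname{poly}(m)\le\rho^{49}$.

By Doob's inequality, the martingale stays below $\rho^6$ with probability at least $1-1/m$. The deviation in the original coordinates then stays below $\rho^5$, so the process never stops. ∎

### 6.2 Using Every Example

**Theorem 1 (Universality of data ordering).** *There is an absolute constant $C$ with the following property. Let $d\ge7$ and $\varepsilon,\delta\in(0,1/2]$. Let the labels be $\varepsilon$-clean or $\varepsilon$-noisy, and let $H$ be any circuit of size $s$. Suppose*
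$$L\ge2s+6,\qquad m\ge\Big(\frac{dL\log N}{\varepsilon\delta}\Big)^{C},\qquad0<\eta\le m^{-C},\qquad N\ge\frac{m^C}\eta .$$
*Then, with probability at least $1-\delta$ over the initialization and the $N$ examples, there is a permutation of the examples for which one pass of SGD ends at parameters $\theta$ with*
$$\Pr_{x\sim\mathcal N(0,I_d)}\big[\operatorname{sign}f_\theta(x)\ne H(x)\big]\le\varepsilon .$$

*Proof.* For large $C$, the conventions of §5 and the hypotheses of Lemma 7 hold. Present the accepted examples in their order of arrival.

Since $N\le e^k$, all inputs lie in $\mathcal B$ except with probability $2dNe^{-k^2/2}\le1/m$. They are independent of the log. So w.o.p. Lemma 5(c) holds for all of them at all checkpoints.

Take a rejected example $(x,y)$, and choose $\varsigma$ with $\varsigma(x_5-1)\ge0$. Insert the example at the moment when the parking program $(y,\varsigma)$ has been completely written. There $yY=P_y(x)\ge2k^{12}$, so Lemmas 4(b), 5(c) and 7 give
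$$yf_\theta(x)\ge2-k^{-6}-\rho>1 .$$
The example causes no update. Inserting all rejected examples in this way gives a permutation whose run has the same trajectory as the filtered run.

At the last checkpoint the final program is completely written. Outside a set of measure $sk^{-2}\le1/(2k)$, every literal has absolute value at least $k^{-2}$, and so $|Y|\ge k^7$. By Fubini's theorem and Markov's inequality, w.o.p. Lemma 5(c) fails only on a set of inputs of measure at most $e^{-k}$. On the rest of $\mathcal B$,
$$|f_\theta-k^{-12}Y|\le k^{-6}+\rho<k^{-5}\le k^{-12}|Y| ,$$
so $f_\theta$ has the sign of $Y$.

Adding the inputs outside $\mathcal B$ and those affected by clipping, the error is at most $1/k\le\varepsilon$. The total failure probability is at most $6/m\le\delta$. ∎

### 6.3 Consequences of Theorem 1

The hypotheses can be met with $L,m,N,1/\eta$ polynomial in $d,s,1/\varepsilon,1/\delta$, and chosen without knowing the circuit. Taking $H$ to be the labeling function gives the following.

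**Corollary 1 (Every circuit has a curriculum).** *Let $F$ be a Boolean circuit of size $s$ that takes each value with probability at least $\varepsilon$. With probability at least $1-\delta$, some ordering of a polynomial-size, noiseless i.i.d. sample makes one pass of SGD learn $F(\operatorname{sign}x)$ to error $\varepsilon$.*

This includes pseudorandom functions [10]. If they exist, no polynomial-time algorithm learns them from the same sample in random order.

The theorem does not require $H$ to be related to the labels, so it also describes what an attacker can do.

**Corollary 2 (Ordering attacks are universal).** *In the setting of Theorem 1, an adversary who sees the initialization and the data, and controls only the shuffle, can make the trained classifier agree with any circuit of size $s$ up to error $\varepsilon$.*

For example, $H$ may equal the true labeling except on an efficiently recognizable trigger set of inverse-polynomial measure. This is the kind of backdoor that Shumailov et al. [20] obtained experimentally.

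## 7 Discussion

### 7.1 Relation to Positive Distribution Shift

The open question of Medvedev et al. [17] asks for i.i.d. examples from a single training distribution. That distribution may be arbitrarily far from the test distribution, but cannot depend on the initialization. Our teacher cannot change the distribution at all, but its order depends on the initialization. Theorem 1 thus settles universality for orderings, and does not answer their question as posed.

### 7.2 Scope of the Result

The order carries a description of $H$, as it must for a pseudorandom target. The content of the theorem is that ordinary SGD decodes this description with no help from the architecture.

The polynomials are large, the final margins are small, and we make no claim about the teacher's running time. The proof uses continuous inputs to find regular points. It uses the small output initialization to keep the loss active there, and the flat part of the hinge loss to absorb rejected examples.

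### 7.3 Importance to Auditing

Thudi et al. [21] argued that a log cannot establish which data were used. Corollary 2 gives a complementary limit. An auditor may verify the dataset, the initialization, every update, and that each example was used once. The model can still compute any small circuit of the trainer's choice. An audit of training must therefore also cover how the order was generated.

## 8 Conclusions

Which functions have a curriculum? For deep ReLU networks on Gaussian inputs, every small circuit does. Per-example gradients can be combined to edit four weights at a time, such edits suffice to write a circuit into a random network, and a polynomial-size sample contains enough examples to forge all of them.

## A Table of Notations

| Symbol | Explanation |
|---|---|
| $d,L,m$ | input dimension, depth, width |
| $N,\eta$ | sample size, step size |
| $H,s$ | target circuit and its size |
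| $Q,M_Q$ | quadruple and the vector field of its exchange |
| $k,\rho$ | $m^{1/C_0}$ and $m^{-C_1}$ |
| $u,A,\mu,u_0$ | tail, admissible tails, their law, the anchor |
| $R,r$ | half-width of a cube, crossing margin |
| $B,n$ | size of a bin, size of a block |
| $\omega_j,\psi_j$ | sign and signal coefficient of a main neuron |
| $P,Y$ | program, output of the virtual network |
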